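\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\def\real{\mathbb R}
\def\bs{\boldsymbol}
\def\mr{\mathrm}
\def\tb{\textbf}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Exact Iteration Counts of Smoothing and Decomposition for Analysis Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan, Eldar, Beck and Nehorai solve the analysis LASSO by running monotone FISTA either on a smoothed problem (SFISTA) or on a problem with an auxiliary variable (DFISTA). Their iteration bounds, of order $\eps^{-1}$ and $\eps^{-3/2}$, rank smoothing first. We ask how many iterations the two methods actually need on a given problem when each uses its best relaxation parameter. Both need $O(1/\eps)$, and neither dominates the other. For any two exponents in $\{1/2\}\cup(5/6,1)$, we construct one problem in three variables on which these are the exact exponents of SFISTA and DFISTA. Either method can therefore need almost the square of the iteration count of the other. The exponents above $5/6$ equal $(2\kappa+3)/(2\kappa+4)$, where $\kappa$ is a condition number that the two methods measure in different metrics. They are produced by the monotone test, which makes the iterates circle the solution along level sets. We also show that, with this test removed, both methods need only $O(\eps^{-8/9})$ iterations on every analysis LASSO problem, without restarts or assumptions on the matrices. The monotone test can thus cost a power of $1/\eps$.
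\end{abstract}

\section{Introduction}
Many signals become sparse only after an analysis operator $\bs D^*\in\real^{p\times n}$, such as a frame transform or a discrete gradient, is applied to them \cite{EMR,CENR}. A standard way to estimate such a signal from measurements $\bs b\approx\bs A\bs x$ is the analysis LASSO (ALASSO),
\begin{equation}\label{ALASSO}
\min_{\bs x\in\real^n}\Big\{H(\bs x)=\tfrac12\|\bs A\bs x-\bs b\|^2+\lambda\|\bs D^*\bs x\|_1\Big\}.
\end{equation}
The proximal operator of the second term is expensive in general. Tan, Eldar, Beck and Nehorai \cite{TEBN} therefore pass to the relaxation
\begin{equation}\label{RALASSO}
\min_{\bs x,\bs z}\ \tfrac12\|\bs A\bs x-\bs b\|^2+\lambda\|\bs z\|_1+\tfrac1{2\mu}\|\bs z-\bs D^*\bs x\|^2
\end{equation}
and apply the monotone version \cite{MFISTA} of the fast iterative shrinkage-thresholding algorithm (FISTA) \cite{FISTA} in two ways. The smoothing method, SFISTA, first eliminates $\bs z$, as in \cite{Nesterov,BT12}. The decomposition method, DFISTA, iterates on the pair $(\bs x,\bs z)$. The bounds in \cite{TEBN} for reaching accuracy $\eps$ are $O(\eps^{-1})$ iterations for SFISTA and $O(\eps^{-3/2})$ for DFISTA. From these bounds and from experiments, the authors conclude that smoothing is faster. They include the monotone test, which rejects any step that raises the objective, for the sake of their proof.

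Several later results bear on this comparison. Tran-Dinh \cite{PAPA} obtained the order $1/\eps$ for an alternating quadratic penalty method, so a penalty alone does not force the exponent $3/2$. The order $1/\eps$ is optimal for bilinear saddle-point problems whose dimension may grow with $1/\eps$ \cite{OX}. Under quadratic growth, restarting with a decreasing smoothing parameter gives $O(\eps^{-1/2}\log(1/\eps))$ \cite{HOPS}. Upper bounds for monotone FISTA were refined in \cite{BBW}, and a linear rate for a monotone scheme under strong convexity is proved in \cite{WP}. That the test can slow an accelerated method was observed numerically in \cite{Nguyen}. None of these works determines the iteration count of SFISTA or DFISTA on a fixed problem.

In this paper we fix the problem and the initial point, give each method its best $\mu$ for each $\eps$, and ask which is faster. Denote the resulting iteration counts by $N_{\mr S}(\eps)$ and $N_{\mr D}(\eps)$. Our main result is that, on a family of ALASSO problems in three variables,
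\begin{equation}\label{chi}
N_{\mr S}(\eps)\asymp\eps^{-\chi(\kappa_{\mr S})},\qquad
N_{\mr D}(\eps)\asymp\eps^{-\chi(\kappa_{\mr D})},\qquad
\chi(\kappa)=\begin{cases}\dfrac{2\kappa+3}{2\kappa+4},&\kappa>1,\\[6pt] 1/2,&\kappa=1.\end{cases}
\end{equation}
Here $\kappa_{\mr S}$ is the condition number of $\bs A^*\bs A$ on the subspace along which $H$ is smooth at the solution. The number $\kappa_{\mr D}$ is the same condition number in the metric $\bs I+\bs D\bs D^*$. The two can be prescribed independently, so either method can be polynomially faster than the other.

The exponent comes from the monotone test. A small $\mu$ forces a short step. With short steps, ordinary FISTA follows a damped oscillator, whose energy on a strongly convex quadratic decays like $\tau^{-3}$ in rescaled time $\tau$ \cite{SBC}. We show that monotone FISTA can instead be caught on a level curve and travel around it. Its ratio of kinetic to potential energy then locks at $\kappa$, and the energy decays like $\tau^{-2-2/(\kappa+1)}$. To our knowledge this law is new. We prove it for the discrete algorithm.

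Our second result shows that the slowest of these rates cannot occur without the test. If every step is accepted, both methods need $O(\eps^{-8/9})$ iterations on every ALASSO problem. This holds for a single run with fixed $\mu$, and it requires no frame, restricted isometry, uniqueness or nondegeneracy assumption.

Section~\ref{sec:prelim} puts the two methods in a common form. Section~\ref{sec:mono} proves \eqref{chi}, and Section~\ref{sec:plain} treats the methods without the test. Section~\ref{sec:ex} gives explicit examples. All lemmas are proved in the Appendix.

Bold letters denote real vectors and matrices, $\bs D^*$ is the transpose of $\bs D$, $\bs x[i]$ is the $i$th entry of $\bs x$, and $\bs e_i$ is the $i$th unit vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm. For differentiable $F$ we write $\mathcal B_F(\bs w,\bs y)=F(\bs w)-F(\bs y)-\langle\nabla F(\bs y),\bs w-\bs y\rangle$. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Constants may depend on the problem and the initial point, but never on $\eps$, $\mu$, the step size or the iteration index.

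\section{Smoothing and Decomposition in a Common Form}\label{sec:prelim}

\subsection{The Two Formulations}
The general model of \cite{TEBN} is
\begin{equation}\label{general}
\min_{\bs x}\ \{H(\bs x)=f(\bs x)+g(\bs D^*\bs x)\}.
\end{equation}
Here $f$ is convex with an $L_{\nabla f}$-Lipschitz gradient, $g$ is convex and $L_g$-Lipschitz, and $\bs D\ne\bs 0$. We assume that a minimizer $\hat{\bs x}$ exists and put $\hat H=H(\hat{\bs x})$. For ALASSO a minimizer always exists, $L_{\nabla f}=\|\bs A\|^2$ and $L_g=\lambda\sqrt p$. Let $g_\mu(\bs a)=\min_{\bs z}\{g(\bs z)+\|\bs z-\bs a\|^2/(2\mu)\}$ be the Moreau envelope, and let $\mr{prox}_{\mu g}(\bs a)$ be the minimizing $\bs z$.

Each method minimizes a function $\Phi(\bs w)=F(\bs w)+G(\bs w)$ in which $\nabla F$ is $L$-Lipschitz. The data are as follows; the penalty parameter $\rho$ of \cite{TEBN} is $1/\mu$.

\medskip
\begin{center}
\begin{tabular}{lll}\hline
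 & Smoothing & Decomposition\\ \hline
$\bs w$ & $\bs x$ & $(\bs x,\bs z)$\\
$F(\bs w)$ & $f(\bs x)+g_\mu(\bs D^*\bs x)$ & $f(\bs x)+\|\bs z-\bs D^*\bs x\|^2/(2\mu)$\\
$G(\bs w)$ & $0$ & $g(\bs z)$\\
$L$ & $L_{\nabla f}+\|\bs D\|^2/\mu$ & $L_{\nabla f}+(1+\|\bs D\|^2)/\mu$\\
Lift $\bs T\bs x$ & $\bs x$ & $(\bs x,\bs D^*\bs x)$\\ \hline
\end{tabular}
\end{center}
\medskip

We always use these values of $L$. Since
\[
g(\bs D^*\bs x)\le g(\bs z)+L_g\|\bs z-\bs D^*\bs x\|\le g(\bs z)+\frac{\|\bs z-\bs D^*\bs x\|^2}{2\mu}+\frac{L_g^2\mu}2,
\]
both formulations satisfy
\begin{equation}\label{sandwich}
H(\bs x)\le\Phi(\bs w)+\tfrac12L_g^2\mu,\qquad \Phi(\bs T\bs x)\le H(\bs x).
\end{equation}

\subsection{The Iteration}
We record the acceptance or rejection of step $k$ by $\theta_k\in\{0,1\}$.

\medskip
\begin{center}
\begin{tabular}{l}\hline
\tb{Algorithm 1: FISTA with an acceptance rule}\\ \hline
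\tb{Step 0.} Set $\bs y_1=\bs w_0=\bs T\bs x_0$ and $t_1=1$.\\
\tb{Step k.} ($k\ge1$)\\
\quad $\tilde{\bs w}_k=\mr{prox}_{G/L}\big(\bs y_k-\nabla F(\bs y_k)/L\big)$.\\
\quad Choose $\theta_k$ and set $\bs w_k=\bs w_{k-1}+\theta_k(\tilde{\bs w}_k-\bs w_{k-1})$.\\
\quad $t_{k+1}=\big(1+\sqrt{1+4t_k^2}\big)/2$, \quad $\beta_k=(t_k-\theta_k)/t_{k+1}$.\\
\quad $\bs y_{k+1}=\bs w_k+\beta_k(\tilde{\bs w}_k-\bs w_{k-1})$.\\ \hline
\end{tabular}
\end{center}
\medskip

The \emph{monotone rule} takes $\theta_k=1$ if $\Phi(\tilde{\bs w}_k)<\Phi(\bs w_{k-1})$ and $\theta_k=0$ if $\Phi(\tilde{\bs w}_k)>\Phi(\bs w_{k-1})$, with ties broken arbitrarily. It gives SFISTA and DFISTA.\footnote{We follow the text and the convergence theorem of \cite{TEBN}, which define SFISTA as monotone FISTA applied to the smoothed problem. The listing there evaluates the gradient of the envelope at $\bs x_{k-1}$ instead of $\bs y_k$, which we take to be a misprint.} The \emph{plain rule} takes $\theta_k=1$ for all $k$.

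\begin{definition}
Let $\bs x_k$ be the $\bs x$-part of $\bs w_k$. The iteration counts are
\[
N(\eps,\mu)=\inf\{K\ge1: H(\bs x_k)-\hat H\le\eps\text{ for all }k\ge K\},\qquad N(\eps)=\inf_{\mu>0}N(\eps,\mu).
\]
For SFISTA and DFISTA we denote $N(\eps)$ by $N_{\mr S}(\eps)$ and $N_{\mr D}(\eps)$.
\end{definition}

We measure time and velocity by
\[
h=L^{-1/2},\qquad \tau_k=2ht_k,\qquad \bs u_k=(\tilde{\bs w}_k-\bs w_{k-1})/h.
\]
For $\mu\le1$ we have $h^2\asymp\mu$. From $(k+1)/2\le t_k\le k$ and $t_{k+1}-t_k=\frac12+O(1/k)$ we get $\tau_k\asymp kh$, $0\le\beta_k\le1$, and
\begin{equation}\label{time}
\tau_{k+1}-\tau_k=h+O(h^2/\tau_k),\qquad \beta_k=1-\frac{(1+2\theta_k)h}{\tau_k}+O(h^2/\tau_k^2).
\end{equation}
The next lemma collects the standard inequalities of \cite{FISTA,MFISTA}, retaining two terms that are often dropped.

\begin{lemma}\label{lem:basic}
Under either rule there are subgradients $\bs s_k\in\partial\Phi(\tilde{\bs w}_k)$ such that, for all $\bs w$,
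\begin{equation}\label{onestep}
\Phi(\tilde{\bs w}_k)+\tfrac L2\|\tilde{\bs w}_k-\bs w\|^2+\tfrac1{2L}\|\bs s_k\|^2+\mathcal B_F(\bs w,\bs y_k)\le\Phi(\bs w)+\tfrac L2\|\bs y_k-\bs w\|^2.
\end{equation}
In particular, with $\bs u_0=\bs 0$ and $\beta_0=0$,
\begin{equation}\label{energy}
\Phi(\bs w_{k+1})+\tfrac12\|\bs u_{k+1}\|^2+\tfrac{h^2}2\|\bs s_{k+1}\|^2\le\Phi(\bs w_k)+\tfrac12\beta_k^2\|\bs u_k\|^2.
\end{equation}
Put $\bs v_0=\bs w_0$ and $\bs v_k=\bs w_{k-1}+t_kh\bs u_k$. Then $\bs w_k$, $\tilde{\bs w}_k$ and $\bs y_{k+1}$ are convex combinations of $\bs v_0,\dots,\bs v_k$, and for all $\bs w$,
\begin{equation}\label{lyap}
t_k^2\big(\Phi(\bs w_k)-\Phi(\bs w)\big)+\tfrac L2\|\bs v_k-\bs w\|^2\le\tfrac L2\|\bs w_0-\bs w\|^2.
\end{equation}
\end{lemma}

\section{Convergence Analysis of the Monotone Methods}\label{sec:mono}

\subsection{Bounds for the General Model}
We first note that the two methods obey bounds of the same order. For smoothing this is the bound of \cite{Nesterov,BT12}. For decomposition it replaces the exponent $3/2$ of \cite{TEBN} by $1$, as one would expect from \cite{PAPA}.

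\begin{theorem}\label{thm:general}
For problem \eqref{general}, with either formulation and either rule,
\[
H(\bs x_k)-\hat H\le\frac{2L\|\bs T(\bs x_0-\hat{\bs x})\|^2}{(k+1)^2}+\frac{L_g^2\mu}2 .
\]
Hence $N(\eps,\eps/L_g^2)=O(1/\eps)$. If $\bs x_0$ is not optimal, then $N(\eps,\mu)\ge c\mu^{-1/2}$ for all $\mu\le1$ and all small $\eps$.
\end{theorem}

\noindent\tb{Proof:} The upper bound follows from \eqref{sandwich} and from \eqref{lyap} with $\bs w=\bs T\hat{\bs x}$. For the lower bound, \eqref{energy} and \eqref{sandwich} give $\|\bs u_k\|\le C$, so $\|\bs x_k-\bs x_0\|\le Ckh$. For small $\eps$, every $\eps$-optimal point is at distance at least $c$ from $\bs x_0$. $\square$

\subsection{Exact Iteration Counts}
We now consider ALASSO with $\lambda=1$ and
\begin{equation}\label{family}
\bs A=\mr{diag}(\sqrt{a_1},\sqrt{a_2},1),\qquad \bs D=\mr{diag}(d_1,d_2,d),\qquad
\bs b=\Big(\frac{a_1B+d_1}{\sqrt{a_1}},\frac{a_2B+d_2}{\sqrt{a_2}},\frac14\Big).
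\end{equation}
We take $0<a_1,a_2\le1$ and $d_2=d$, and we require either $0<d_1\le d=1$, or $d_1=0$ and $d\ge1$. We set $B=4/d_1$ in the first case and $B=4$ in the second. The unique solution is $\hat{\bs x}=(B,B,0)$.

For $i=1,2$ define
\[
\gamma_i^{\mr S}=a_i,\qquad \gamma_i^{\mr D}=\frac{a_i}{1+d_i^2}.
\]
Let $\kappa_{\mr S}$ be the ratio of the larger to the smaller of $\gamma_1^{\mr S},\gamma_2^{\mr S}$, and define $\kappa_{\mr D}$ likewise. We assume that one index $j\in\{1,2\}$ maximizes both $\gamma_i^{\mr S}$ and $\gamma_i^{\mr D}$, and we start both methods at
\begin{equation}\label{start}
\bs x_0=\hat{\bs x}+\bs e_j+\delta\bs e_{3-j}.
\end{equation}

Along the run, $\Phi$ will coincide with a quadratic. It has two slow directions, with curvature of order one, and up to three fast directions, with curvature of order $L$. These directions interact only through the decisions $\theta_k$. The following two lemmas treat the two kinds. Let $n_k$ be the length of the longest run of consecutive ones in $\theta_1,\dots,\theta_{k-1}$.

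\begin{lemma}\label{lem:fast}\tb{(Fast directions)}
Run Algorithm 1 on the scalar function $F(w)=\frac12qLw^2$ with $q\in[\frac12,1]$, $G=0$ and arbitrary decisions $\theta_k$. Then
\[
|y_k|\le2|w_0|,\qquad \max\{|w_{k-1}|,|\tilde w_k|\}\le\min\{1,\,4\cdot2^{-n_k/2}\}\,|w_0|.
\]
\end{lemma}

\begin{lemma}\label{lem:slow}\tb{(Slow directions)}
Let $\kappa\ge1$ and $\bs Q=\mr{diag}(1,\kappa)$. There is $\delta_0(\kappa)>0$ such that the following holds for every $\delta\in(0,\delta_0)$, every $C_0>0$ and all sufficiently small $h$. Let $\bs Q_h$ be diagonal, with $\|\bs Q_h-\bs Q\|\le C_0h^2$, and let $\|\bs w_0-(\delta,1)\|\le C_0h^2$. Run Algorithm 1 on $F(\bs w)=\frac12\langle\bs w,\bs Q_h\bs w\rangle$ with $G=0$ and $L=h^{-2}$. Suppose that $\theta_k$ follows the monotone rule whenever
\begin{equation}\label{tol}
|F(\tilde{\bs w}_k)-F(\bs w_{k-1})|>C_0h^22^{-n_k}.
\end{equation}
Then, with constants depending only on $\kappa$, $\delta$ and $C_0$:
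\begin{enumerate}
\item[(a)] if $\kappa=1$, there is $k\le C/h$ with $\|\bs w_k\|\le Ch$;
\item[(b)] if $\kappa>1$, then $\|\bs w_k\|^2\asymp(kh)^{-2-2/(\kappa+1)}$ for $C/h\le k\le c/h^2$.
\end{enumerate}
\end{lemma}

Part (b) is the core of the paper. Its proof shows that the first descent narrowly misses the minimizer, after which the iterates move around a small ellipse. They stay on the ellipse while the ratio of kinetic to potential energy exceeds $\kappa$, and they drop to a lower one when it falls below $\kappa$. The ratio is thereby held near $\kappa$, and it determines the rate at which energy is lost. The two lemmas lead to the main theorem.

\begin{theorem}\label{thm:main}
Fix a problem \eqref{family} and the initial point \eqref{start}, with $\delta>0$ sufficiently small. Then, as $\eps\to0$,
\[
N_{\mr S}(\eps)\asymp\eps^{-\chi(\kappa_{\mr S})},\qquad N_{\mr D}(\eps)\asymp\eps^{-\chi(\kappa_{\mr D})},
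\]
where $\chi$ is given by \eqref{chi}. Both orders are attained with $\mu=c\eps$.
\end{theorem}

\noindent\tb{Proof:} We treat the two methods together and write $\kappa,\gamma_i$ for the corresponding quantities. We first restrict $\mu$, then reduce the iteration to the two lemmas, and finally count iterations.

For every $\mu>0$ the function $\Phi$ is strongly convex. By \eqref{lyap}, $\bs w_k$ converges to its minimizer $\bs w_\mu$. The problem is separable, and the third coordinate of the minimizer is
\[
\bs x_\mu[3]=\frac{\mu}{4(\mu+d^2)},\qquad \bs z_\mu[3]=0.
\]
Thus $H(\bs x_\mu)-\hat H\ge(d-\frac14)\bs x_\mu[3]$. For small $\eps$ it follows that
\begin{equation}\label{musmall}
N(\eps,\mu)<\infty\quad\Longrightarrow\quad\mu\le C\eps.
\end{equation}
We may therefore assume that $\mu$ is small. Then $\bs x_\mu[i]=B$ and $\bs z_\mu[i]=\max\{d_iB-\mu,0\}$ for $i=1,2$. In particular, $\bs w_\mu=\bs T\hat{\bs x}+O(\mu)$.

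Consider the first two coordinates. By Lemma~\ref{lem:basic} with $\bs w=\bs w_\mu$, all of $\bs w_k,\tilde{\bs w}_k,\bs y_k$ lie in the ball of radius $\|\bs w_0-\bs w_\mu\|$ about $\bs w_\mu$. For $\delta\le1$ this radius is at most $\sqrt2+O(\mu)$ for smoothing and $2d+O(\mu)$ for decomposition. Let $i\le2$ and $d_i>0$. By the choice of $B$, throughout the ball we have $d_i\bs x[i]>\mu$ for smoothing and $\bs z[i]>0$ for decomposition. The corresponding term of $g_\mu$ or $g$ is therefore affine there, and the step is a gradient step for a quadratic. If $d_1=0$, the same is true of $\bs x[1]$, while $\bs z[1]$ remains zero.

In the third coordinate, suppose that the $\bs x[3]$-entry of $\bs y_k$ has absolute value at most $\mu/d$. For smoothing, this places it in the quadratic zone of $g_\mu$. For decomposition, it means that soft thresholding keeps $\bs z[3]$ at zero. In both cases the step is a gradient step for $\frac12(x-\frac14)^2+d^2x^2/(2\mu)$. The curvature of this function is $qL$, where
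\[
q=1\ \text{ for smoothing},\qquad q=\frac{\mu+d^2}{\mu+1+d^2}\ge\frac12\ \text{ for decomposition}.
\]
Since $\bs x_0[3]=0$, Lemma~\ref{lem:fast} bounds the $\bs x[3]$-entries of $\tilde{\bs w}_k$, $\bs w_k$ and $\bs y_{k+1}$ in absolute value by $3\bs x_\mu[3]<\mu/d$. By induction the supposition holds for all $k$.

The whole run is thus a run of Algorithm 1 on a quadratic centered at $\bs w_\mu$, with $G=0$. We diagonalize this quadratic. For smoothing, the first two coordinates have curvatures $a_1,a_2$. For decomposition, if $d_1=0$ then $\bs x[1]$ has curvature $a_1=\gamma_1^{\mr D}$. If $d_i>0$, the pair $(\bs x[i],\bs z[i])$ has Hessian
\[
\begin{pmatrix}a_i+d_i^2/\mu&-d_i/\mu\\-d_i/\mu&1/\mu\end{pmatrix}.
\]
Its small eigenvalue is $\gamma_i^{\mr D}+O(\mu)$, with unit eigenvector $(1,d_i)/\sqrt{1+d_i^2}+O(\mu)$. Its large eigenvalue is $qL$, where $q\le1$ and
\[
q=\frac{1+d_i^2}{1+d^2}+O(\mu)>\frac12.
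\]
Because $\bs z_0=\bs D^*\bs x_0$, the component of $\bs w_0-\bs w_\mu$ along the second eigenvector is $O(\mu)$.

Every fast component therefore starts at $O(\mu)$. By Lemma~\ref{lem:fast}, the fast components stay $O(\mu)$ and contribute at most $C\mu2^{-n_k}$ to each of $\Phi(\bs w_{k-1})-\min\Phi$ and $\Phi(\tilde{\bs w}_k)-\min\Phi$. Let $\bs\omega_k\in\real^2$ consist of the slow components of $\bs w_k-\bs w_\mu$, with index $j$ placed second. Divide $\Phi$ and $L$ by $\min_i\gamma_i$, which does not change the iterates, and rescale $\bs\omega_k$ by a constant. Then $\bs\omega_k$ satisfies the hypotheses of Lemma~\ref{lem:slow}, with $h^2=\min_i\gamma_i/L\asymp\mu$ and with $\delta$ multiplied by a fixed constant.

Since $\Phi(\bs w_k)$ is nonincreasing and $\min\Phi\le\hat H$, \eqref{sandwich} gives
\begin{equation}\label{up}
H(\bs x_l)-\hat H\le C\|\bs\omega_k\|^2+C\mu\qquad\text{for all }l\ge k.
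\end{equation}
The form of the slow eigenvectors gives $\|\bs x_k-\hat{\bs x}\|\ge c\|\bs\omega_k\|-C\mu$. By strong convexity of $H$,
\begin{equation}\label{low}
H(\bs x_k)-\hat H\ge c\|\bs\omega_k\|^2-C\mu^2.
\end{equation}

If $\kappa=1$, Lemma~\ref{lem:slow}(a) and \eqref{up} with $\mu=c\eps$ give $N(\eps)\le C\eps^{-1/2}$. The matching lower bound follows from \eqref{musmall} and Theorem~\ref{thm:general}.

If $\kappa>1$, put $r=(\kappa+1)/(2\kappa+4)<\frac12$. For a fixed $\Lambda>0$ consider $k=\lceil\Lambda\eps^{-r}/h\rceil$. When $\eps$ is small and $\mu\le C\eps$, this index is in the range of Lemma~\ref{lem:slow}(b). Hence $\|\bs\omega_k\|^2\asymp\Lambda^{-1/r}\eps$, with constants independent of $\Lambda$. Taking $\Lambda$ large and $\mu=c\eps$ in \eqref{up} gives $N(\eps)\le C\eps^{-r-1/2}$. Taking $\Lambda$ small in \eqref{low} gives $N(\eps,\mu)>k\ge c\eps^{-r-1/2}$ for every $\mu$ allowed by \eqref{musmall}. Finally, $r+\frac12=\chi(\kappa)$. $\square$

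\begin{corollary}\label{cor:pairs}
For any $\chi_{\mr S},\chi_{\mr D}\in\{\frac12\}\cup(\frac56,1)$ there are an ALASSO problem with $3\times3$ diagonal matrices and an initial point for which $N_{\mr S}(\eps)\asymp\eps^{-\chi_{\mr S}}$ and $N_{\mr D}(\eps)\asymp\eps^{-\chi_{\mr D}}$.
\end{corollary}

\noindent\tb{Proof:} The stated set is the range of $\chi$, so it suffices to realize any $\kappa_{\mr S},\kappa_{\mr D}\ge1$. Let $m=\max\{\kappa_{\mr S}/\kappa_{\mr D},\kappa_{\mr D}/\kappa_{\mr S}\}$. Take $(d_1,d)=(\sqrt{2/m-1},1)$ if $m<2$, and $(d_1,d)=(0,\sqrt{m-1})$ otherwise. Then $(1+d^2)/(1+d_1^2)=m$. If $\kappa_{\mr S}\ge\kappa_{\mr D}$, take $(a_1,a_2)=(1/\kappa_{\mr S},1)$ and $j=2$. Otherwise take $(a_1,a_2)=(1,1/\kappa_{\mr S})$ and $j=1$. $\square$

\medskip
\noindent\tb{Remarks:}

\noindent 1. With the standard choice $\mu=\eps/L_g^2$, Theorem~\ref{thm:general} places both counts between $c\eps^{-1/2}$ and $C\eps^{-1}$. Neither can then exceed a constant times the square of the other. Corollary~\ref{cor:pairs} shows that the power two cannot be lowered, in either direction.

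\noindent 2. The two methods solve the same relaxed problem, but DFISTA must move $\bs z\approx\bs D^*\bs x$ along with $\bs x$. It therefore measures displacement in the metric $\bs I+\bs D\bs D^*$. For a tight frame this metric is a multiple of the Euclidean one and $\kappa_{\mr S}=\kappa_{\mr D}$. Our separations accordingly use operators that are not tight.

\noindent 3. The value $\kappa=1$ is exceptional. A separation with $\kappa_{\mr S},\kappa_{\mr D}>1$, however, persists under small changes of $a_1$, $a_2$ and $\delta$.

\noindent 4. The problems \eqref{family} are strongly convex. The theorem is consistent with linear rates for fixed $\mu$, such as those in \cite{WP}, because Lemma~\ref{lem:slow} concerns only the first $c/\mu$ iterations.

\section{Convergence Without the Monotone Test}\label{sec:plain}
Theorem~\ref{thm:main} shows that no exponent below $1$ is valid for SFISTA or DFISTA on all ALASSO problems. We now show that the plain rule has such an exponent. In this section $f(\bs x)=\frac12\|\bs A\bs x-\bs b\|^2$ and $g=\lambda\|\cdot\|_1$, with arbitrary $\bs A$, $\bs b$, $\bs D\ne\bs0$ and $\lambda>0$.

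Let $\mathcal X$ be the solution set and fix $\hat{\bs x}\in\mathcal X$. Define the polyhedral and quadratic parts
\[
H_1(\bs x)=g(\bs D^*\bs x)+\langle\nabla f(\hat{\bs x}),\bs x\rangle,\qquad H_2(\bs x)=\tfrac12\|\bs A(\bs x-\hat{\bs x})\|^2.
\]

\begin{lemma}\label{lem:geom}\tb{(Polyhedral alternative)}
We have $H=\hat H+H_1+H_2$ and $H_1\ge0$. On bounded sets, $\mr{dist}(\bs x,\mathcal X)^2\le C(H(\bs x)-\hat H)$. Moreover, there is $c_0>0$ such that for all $\bs x$, $\bs z$ and $\bs\zeta\in\partial g(\bs z)$,
\[
\|\nabla f(\hat{\bs x})+\bs D\bs\zeta\|\ge c_0\qquad\text{or}\qquad H_1(\bs x)\le2L_g\|\bs z-\bs D^*\bs x\|.
\]
\end{lemma}

For smoothing, put $\bs z_k=\mr{prox}_{\mu g}(\bs D^*\bs x_k)$. For both formulations, put
\[
\Psi_k=\Phi(\bs w_k)-\hat H+L_g^2\mu,\qquad E_k=\Psi_k+\tfrac12\|\bs u_k\|^2.
\]
By \eqref{energy}, $E_k$ is nonincreasing. By \eqref{sandwich}, $\Psi_k\ge H(\bs x_k)-\hat H+\frac12L_g^2\mu$, and so $h\le C\sqrt{E_k}$.

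\begin{lemma}\label{lem:force}\tb{(Bounded steps)}
Under the plain rule, for $\mu\le1$ and $1\le k\le2h^{-2}$, the points $\bs w_k,\bs y_k$ lie in a fixed bounded set, and
\[
\|\bs w_k-\bs y_k\|+\|\bs z_k-\bs D^*\bs x_k\|\le Ch^2,\qquad \Psi_k\le H(\bs x_k)-\hat H+Ch^2,\qquad E_k\le C\tau_k^{-2}.
\]
\end{lemma}

\begin{theorem}\label{thm:plain}
For every ALASSO problem and every initial point, both formulations with the plain rule satisfy
\[
H(\bs x_k)-\hat H\le C\Big(\frac1{\mu^{5/3}k^3}+\mu\Big)
\]
for all $k\ge1$ and all sufficiently small $\mu$. Hence $N(\eps)=O(\eps^{-8/9})$, and $\mu=c\eps$ achieves this bound.
\end{theorem}

\noindent\tb{Proof:} We add a position--velocity term to the energy, as in the analyses of the limiting differential equation in \cite{SBC,ADR}. This gives decay of order $\tau^{-3}$, apart from an error caused by $H_1$. After time $h^{-1/3}$, that error is absorbed by the term $h^2\|\bs s_{k+1}\|^2$ in \eqref{energy}. This is the kind of dissipation used for gradient norm bounds in \cite{SDJS}.

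Let $\bar\tau=C_1h^{-1/3}$, with $C_1$ chosen below. Consider $k\le h^{-2}$ with $\tau=\tau_k\ge\bar\tau$. Let $\Pi$ be the projection onto the closed convex set $\bs T\mathcal X$, and put
\[
\bs r_k=\bs w_k-\Pi(\bs w_k),\qquad M_k=\langle\bs r_k,\bs u_k\rangle,\qquad V_k=E_k+\frac{3M_k}{2\tau_k}.
\]
The two lemmas give $\|\bs r_k\|^2\le C\Psi_k$. Hence $|M_k|\le CE_k$ and $V_k=E_k(1+O(1/\tau))$.

Let $\bs p=(\bs y_{k+1}-\bs w_{k+1})/h^2$. Then $\|\bs p\|\le C$ and $\bs u_{k+1}=\beta_k\bs u_k-h\bs p$. Apply \eqref{onestep} at step $k+1$ with $\bs w=\Pi(\bs w_{k+1})$, for which $\Phi(\bs w)\le\hat H$. The function $F-f$ is convex and $H_2$ vanishes on $\mathcal X$. Therefore $\mathcal B_F(\bs w,\bs y_{k+1})$ is at least the value of $H_2$ at the $\bs x$-part of $\bs y_{k+1}$, which is $H_2(\bs x_{k+1})+O(h^2)$. We obtain
\begin{align*}
\langle\bs p,\bs r_{k+1}\rangle&\ge\Psi_{k+1}+H_2(\bs x_{k+1})-Ch^2\\
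&\ge2\big(H(\bs x_{k+1})-\hat H\big)-H_1(\bs x_{k+1})-Ch^2\\
&\ge2\Psi_k-H_1(\bs x_{k+1})-Ch\sqrt{E_k}.
\end{align*}
The last line uses Lemma~\ref{lem:force} and the Lipschitz continuity of $H$ on bounded sets.

The map $\bs w\mapsto\bs w-\Pi(\bs w)$ is nonexpansive, so $\|\bs r_{k+1}-\bs r_k\|\le h\|\bs u_k\|+Ch^2$. It follows that
\begin{align*}
M_{k+1}&=\beta_kM_k+\beta_k\langle\bs r_{k+1}-\bs r_k,\bs u_k\rangle-h\langle\bs p,\bs r_{k+1}\rangle\\
&\le M_k+h\big(\|\bs u_k\|^2-2\Psi_k+H_1(\bs x_{k+1})\big)+\frac{ChE_k}\tau+Ch^2\sqrt{E_k}.
\end{align*}
By \eqref{time}, $\frac12(1-\beta_k^2)=3h/\tau+O(h^2/\tau^2)$. Together with \eqref{energy}, this yields
\begin{equation}\label{Vstep}
V_{k+1}\le\Big(1-\frac{3h}\tau+\frac{Ch}{\tau^2}\Big)V_k+\frac{Ch^2}\tau\sqrt{V_k}+\Big[\frac{3h}{2\tau}H_1(\bs x_{k+1})-\frac{h^2}2\|\bs s_{k+1}\|^2\Big].
\end{equation}

We next remove the bracket. There is $\bs\zeta\in\partial g(\bs z_{k+1})$ with $\|\nabla f(\bs x_{k+1})+\bs D\bs\zeta\|\le C\|\bs s_{k+1}\|$. Indeed, this vector equals $\bs s_{k+1}$ for smoothing. For decomposition it equals $\bs s_x+\bs D\bs s_z$, where $\bs s_{k+1}=(\bs s_x,\bs s_z)$. Also,
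\[
\|\nabla f(\bs x_{k+1})-\nabla f(\hat{\bs x})\|\le C\sqrt{H_2(\bs x_{k+1})}\le C/\bar\tau,
\]
which tends to zero with $h$. By Lemma~\ref{lem:geom}, either $H_1(\bs x_{k+1})\le Ch^2$ or $\|\bs s_{k+1}\|\ge c$. In the first case the bracket is absorbed by the term before it. In the second case it is at most $Ch\tau^{-3}-ch^2$, which is negative if $C_1$ is large.

Put $Y_k=\tau_k^{3/2}\sqrt{V_k}$. By concavity of the square root, \eqref{Vstep} without the bracket and \eqref{time} give
\[
Y_{k+1}\le(1+Ch\tau_k^{-2})Y_k+Ch^2\sqrt{\tau_k}.
\]
At the first index with $\tau_k\ge\bar\tau$, Lemma~\ref{lem:force} gives $Y_k\le C\sqrt{\bar\tau}$. The sum of the terms $h\tau_k^{-2}$ from this index on is bounded. Hence $Y_k\le C(\sqrt{\bar\tau}+h\tau_k^{3/2})$, that is,
\[
E_k\le C(\bar\tau\tau_k^{-3}+h^2).
\]
This bound also holds for $\tau_k<\bar\tau$ by Lemma~\ref{lem:force}, and for $k>h^{-2}$ because $E_k$ is nonincreasing. Finally, $\bar\tau\tau_k^{-3}\asymp h^{-10/3}k^{-3}$ and $h^2\asymp\mu$. $\square$

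\medskip
\noindent\tb{Remarks:}

\noindent 1. We have $\chi(\kappa)>8/9$ exactly when $\kappa>5/2$. On such problems of the form \eqref{family}, the monotone test increases the iteration count by a factor of at least $c\eps^{8/9-\chi(\kappa)}$.

\noindent 2. Nonincreasing output values do not require the test. One can run the plain rule and report the best point found so far, which preserves Theorem~\ref{thm:plain}.

\noindent 3. The constant in Theorem~\ref{thm:plain} depends on the problem through Lemma~\ref{lem:geom}, so the theorem does not conflict with \cite{OX}. We do not know whether the exponent $8/9$ is sharp. Restarted methods \cite{HOPS} have a smaller exponent; the theorem describes the unmodified iteration.

\section{Examples}\label{sec:ex}
The table lists three members of the family \eqref{family} and the exact orders given by Theorem~\ref{thm:main}.

\medskip
\begin{center}
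\begin{tabular}{llcccll}\hline
$\bs A$ & $\bs D$ & $j$ & $\kappa_{\mr S}$ & $\kappa_{\mr D}$ & $N_{\mr S}(\eps)$ & $N_{\mr D}(\eps)$\\ \hline
$\mr{diag}(1/\sqrt{50},1,1)$ & $\mr{diag}(0,7,7)$ & $2$ & $50$ & $1$ & $\eps^{-103/104}$ & $\eps^{-1/2}$\\
$\bs I$ & $\mr{diag}(0,7,7)$ & $1$ & $1$ & $50$ & $\eps^{-1/2}$ & $\eps^{-103/104}$\\
$\mr{diag}(1/2,1,1)$ & $\bs I$ & $2$ & $4$ & $4$ & $\eps^{-11/12}$ & $\eps^{-11/12}$\\ \hline
\end{tabular}
\end{center}
\medskip

The first two rows have the same analysis operator and opposite winners. The third is an ordinary LASSO whose matrix has singular values between $1/2$ and $1$. Even there, both monotone methods are polynomially slower than their plain versions, since $11/12>8/9$.

\section{Conclusion}
SFISTA and DFISTA have the same general guarantee, and on a fixed analysis LASSO problem either can be faster by an almost quadratic margin. We determined their exact exponents on a family of problems and traced them to the motion along level sets caused by the monotone test. Without the test, both methods have exponent at most $8/9$ on every problem. It remains open whether $8/9$ can be lowered, and whether a tight frame can separate the two monotone methods polynomially.

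\appendix

\noindent\tb{Proof of Lemma~\ref{lem:basic}:}
The function $\varphi=\frac L2\|\cdot\|^2-F$ is convex with an $L$-Lipschitz gradient. The point $\tilde{\bs w}_k$ minimizes the $L$-strongly convex function $\Phi+\mathcal B_\varphi(\cdot,\bs y_k)$. Hence $\bs s_k=\nabla\varphi(\bs y_k)-\nabla\varphi(\tilde{\bs w}_k)$ belongs to $\partial\Phi(\tilde{\bs w}_k)$, and
\[
\Phi(\tilde{\bs w}_k)+\mathcal B_\varphi(\tilde{\bs w}_k,\bs y_k)+\tfrac L2\|\tilde{\bs w}_k-\bs w\|^2\le\Phi(\bs w)+\tfrac L2\|\bs y_k-\bs w\|^2-\mathcal B_F(\bs w,\bs y_k).
\]
The standard inequality $\mathcal B_\varphi(\tilde{\bs w}_k,\bs y_k)\ge\|\bs s_k\|^2/(2L)$ for smooth convex functions gives \eqref{onestep}. Both rules have $\Phi(\bs w_k)\le\Phi(\tilde{\bs w}_k)$, so taking $\bs w=\bs w_k$ at step $k+1$ gives \eqref{energy}.

The definitions imply
\[
\tilde{\bs w}_k=(1-1/t_k)\bs w_{k-1}+\bs v_k/t_k,\qquad \bs y_k=(1-1/t_k)\bs w_{k-1}+\bs v_{k-1}/t_k,
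\]
which proves the claim about convex combinations. Now apply \eqref{onestep} at the point $(1-1/t_k)\bs w_{k-1}+\bs w/t_k$, use the convexity of $\Phi$, and multiply by $t_k^2$. Since $t_k^2-t_k=t_{k-1}^2$, with $t_0=0$, the left side of \eqref{lyap} is nonincreasing in $k$. $\square$

\vspace{6pt}
\noindent\tb{Proof of Lemma~\ref{lem:fast}:}
Put $a_k=y_{k+1}-w_k$, so that $a_0=0$. Then
\[
\tilde w_{k+1}=(1-q)(w_k+a_k),\qquad |a_{k+1}|\le|\tilde w_{k+1}-w_k|=|(1-q)a_k-qw_k|.
\]
Since $q\ge\frac12$, the sequence $m_k=\max\{|w_k|,|a_k|\}$ is nonincreasing and $|\tilde w_{k+1}|\le m_k$. Also $|y_{k+1}|\le2m_k$. For every $q\in[0,1]$, expanding the squares gives
\begin{equation}\label{contract}
q\tilde w_{k+1}^2+(1-q)(\tilde w_{k+1}-w_k)^2=(1-q)I_k,\qquad I_k=qw_k^2+(1-q)a_k^2.
\end{equation}
An accepted step therefore multiplies $I_k$ by at most $1-q\le\frac12$. If steps $i+1,\dots,i+n$ are accepted, then $w_l^2\le2^{1-(l-i)}w_0^2$ for $i\le l\le i+n$. Hence $m_{i+n}\le|w_{i+n}|+|w_{i+n-1}|\le4\cdot2^{-n/2}|w_0|$. This bound persists because $m_k$ is nonincreasing. $\square$

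\vspace{6pt}
\noindent\tb{Proof of Lemma~\ref{lem:slow}:}
We choose $\delta$ small in terms of $\kappa$, and then $h$ small in terms of $\kappa$, $\delta$ and $C_0$. Put $\bs\xi_k=\bs w_{k-1}$, so that the $k$th trial point is $\bs\xi_k+h\bs u_k$. The iteration reads
\begin{equation}\label{rec}
\bs\xi_{k+1}=\bs\xi_k+\theta_kh\bs u_k,\qquad \bs y_{k+1}=\bs\xi_{k+1}+\beta_kh\bs u_k,\qquad \bs u_{k+1}=\beta_k\bs u_k-h\bs Q_h\bs y_{k+1},
\end{equation}
with $\bs\xi_1=\bs y_1=\bs w_0$ and $\bs u_1=-h\bs Q_h\bs w_0$. We often omit $k$, and we write $\Delta$ for the increment from $k$ to $k+1$. Define
\[
U=\langle\bs\xi,\bs Q\bs\xi\rangle,\qquad K=\|\bs u\|^2,\qquad E=U+K,\qquad S=\langle\bs Q\bs\xi,\bs u\rangle.
\]
The quantity tested by the monotone rule is
\begin{equation}\label{test}
F(\bs\xi+h\bs u)-F(\bs\xi)=hS+O(h^2E).
\end{equation}

\emph{Step 1: the first descent.}
Let $\phi(\tau)=2J_1(\tau)/\tau$, where $J_1$ is the Bessel function. As in \cite{SBC}, it solves $\phi''+3\phi'/\tau+\phi=0$ with $\phi(0)=1$ and $\phi'(0)=0$. Let $j_1$ be its first positive zero. Since $(\tau^3\phi')'=-\tau^3\phi$, we have $\phi'<0$ on $(0,j_1]$. Put
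\[
\bs X(\tau)=\big(\delta\phi(\tau),\phi(\sqrt\kappa\,\tau)\big),\qquad \tau_*=j_1/\sqrt\kappa.
\]
In this step we consider only indices with $\tau_k\le\tau_*+1$.

Whatever the decisions, the linear map $(\bs\xi_k,\bs u_k)\mapsto(\bs\xi_{k+1},\bs u_{k+1})$ has norm at most $1+Ch$. So $E\le C$, and \eqref{rec} then gives
\[
\|\bs u_k\|\le C\tau_k,\qquad \|\bs\xi_k-\bs w_0\|+\|\bs y_k-\bs w_0\|\le C\tau_k^2.
\]
By \eqref{tol} and \eqref{test}, there is $C_1$ such that $\theta_k=1$ whenever $S_k<-C_1h$. Unrolling \eqref{rec},
\[
\bs u_k=-h\sum_{i=1}^k\beta_i\cdots\beta_{k-1}\,\bs Q_h\bs y_i.
\]
The weights are nonnegative, and those with $i>k/2$ are bounded below by a positive constant. There is therefore a fixed $\tau_a\in(0,\tau_*/2)$ such that $S_k\le-ckh$ whenever $\tau_k\le\tau_a$. Fix an integer $k_0>C_1/c$, and let $k_1$ be the first index $k\ge k_0$ with $S_k\ge-C_1h$. Then $\tau_{k_1}>\tau_a$, and the steps $k_0\le k<k_1$ are accepted.

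By \eqref{time} and $\|\bs X'(\tau)\|\le C\tau$, the pairs $(\bs X(\tau_k),\bs X'(\tau_k))$ satisfy \eqref{rec} with $\theta_k=1$ up to a residual $O(h^2/\tau_k)=O(h/k)$. At $k_0$ they differ from $(\bs\xi_k,\bs u_k)$ by $O(h)$. Summing the residuals gives
\[
(\bs\xi_k,\bs u_k)=(\bs X(\tau_k),\bs X'(\tau_k))+O(h\log(1/h)),\qquad k_0\le k\le k_1.
\]
The function $\langle\bs Q\bs X,\bs X'\rangle$ is negative on $(0,\tau_*)$. At $\tau_*+\delta$ it equals $\kappa^2\phi'(j_1)^2\delta+O(\delta^2)>0$. Hence $|\tau_{k_1}-\tau_*|\le2\delta$. Since $\Delta S=O(h)$, we obtain
\begin{equation}\label{landing}
|S_{k_1}|\le Ch,\qquad K_{k_1}\asymp1,\qquad n_k\ge c/h\ \text{ for all }k\ge k_1.
\end{equation}
If $\kappa>1$, then $\phi(\tau_*)>0$. In that case $K_{k_1}/U_{k_1}\asymp\delta^{-2}$, with constants depending only on $\kappa$.

If $\kappa=1$, run \eqref{rec} with the same decisions but with $\bs I$ in place of $\bs Q_h$. The resulting vectors are multiples of $\bs w_0$, and up to index $k_1$ they differ from $\bs\xi_k,\bs u_k$ by $O(h^2)$. Thus $\|\bs\xi_{k_1}\|\|\bs u_{k_1}\|=|S_{k_1}|+O(h^2)$, and \eqref{landing} proves (a).

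\emph{Step 2: reduced equations.}
From now on $\kappa>1$, $k\ge k_1$ and $\tau_k\le c_*/h$. The constant $c_*\le1$ depends on $\kappa,\delta,C_0$ and will be decreased finitely many times. By \eqref{time} and \eqref{rec},
\[
\Delta\bs u=-h\bs Q\bs\xi-\frac{(1+2\theta)h}\tau\bs u+O(h^2\sqrt E).
\]
Consequently, with constants depending only on $\kappa$,
\begin{equation}\label{UKS}
\begin{aligned}
\Delta U&=2\theta hS+O(h^2E),\\
\Delta K&=-2hS-2(1+2\theta)hK/\tau+O(h^2E),\\
\Delta S&=h\big(\theta\langle\bs u,\bs Q\bs u\rangle-\|\bs Q\bs\xi\|^2\big)+O(h|S|+h^2E).
\end{aligned}
\end{equation}
In particular $|\Delta E|\le ChE$, so $E_k\ge ce^{-C\tau_k}$. By \eqref{landing}, the tolerance in \eqref{tol} is at most $h^2E_k$ if $c_*$ is small.

Introduce the scale-free variables
\[
R=K/U,\qquad \sigma=S/U,\qquad \bs u=\|\bs u\|(\cos\alpha,\sin\alpha),\qquad \nu=1+(\kappa-1)\sin^2\alpha.
\]
Note that $\langle\bs u,\bs Q\bs u\rangle=\nu K$. Call an index \emph{regular} if $1\le R\le\bar R$ and $|\sigma|\le\bar\sigma$. Here $\bar R$ is a fixed bound and $\bar\sigma$ is a small constant depending on $\kappa$.

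At a regular index, the component of $\bs Q\bs\xi$ along $\bs u$ is $\sigma\sqrt{U/R}$. Let $b$ be its component along $\bs n=(-\sin\alpha,\cos\alpha)$. We have $U=\langle\bs Q\bs\xi,\bs Q^{-1}\bs Q\bs\xi\rangle$ and $\langle\bs n,\bs Q^{-1}\bs n\rangle=\nu/\kappa$. Hence both $b^2/U$ and $\|\bs Q\bs\xi\|^2/U$ equal $\kappa/\nu+O(|\sigma|)$. From \eqref{test} and \eqref{UKS} we now get, with constants depending only on $\kappa$ and $\bar R$,
\begin{align}
&\theta=1\ \text{ if }\sigma<-C_2h,\qquad \theta=0\ \text{ if }\sigma>C_2h,\label{r1}\\
&\Delta\sigma=h(\theta R\nu-\kappa/\nu)+O(h|\sigma|+h^2),\label{r2}\\
&\Delta R=-2h\big((1+\theta R)\sigma+(1+2\theta)R/\tau\big)+O(h^2).\label{r3}
\end{align}
Also $\Delta\alpha=-hb/\|\bs u\|+O(h^2)$. The ratio $b/\|\bs u\|$ is bounded, is bounded away from zero, and changes by $O(h)$ per step. Along consecutive regular indices, therefore,
\begin{equation}\label{r4}
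\alpha\text{ is monotone and }ch\le|\Delta\alpha|\le Ch.
\end{equation}
We will also use the inequality
\begin{equation}\label{r5}
R\nu-\kappa/\nu\ge(R-\kappa)+(\nu-1),
\end{equation}
which holds because $R\ge1$ and $\nu\ge1$.

\emph{Step 3: motion along a level curve.}
Take $\bar R=C\delta^{-2}\ge\max\{R_{k_1},\kappa+1\}$. Put $\eta=C_3h$, where $C_3\ge1$ is so large that $|\sigma_{k_1}|\le\eta$ and that $\eta\ge C_2h+|\Delta\sigma|$ at every regular index. Decrease $c_*$ so that $\eta\le1/\tau$. The following facts hold at a regular index $k$.
\begin{enumerate}
\item[(F1)] If $\sigma_k\le\eta$, then $\sigma_{k+1}\le\eta$. This is clear if $\sigma_k\le C_2h$. Otherwise $\theta_k=0$, and \eqref{r2} gives $\Delta\sigma<0$.
\item[(F2)] If $\sigma_k\ge-\eta$ and $R_k\ge\kappa+\tau_k^{-1/4}$, then $\sigma_{k+1}\ge-\eta$. This is clear if $\sigma_k\ge-C_2h$. Otherwise $\theta_k=1$, and \eqref{r2} and \eqref{r5} give $\Delta\sigma\ge h^{5/4}-O(h^2)>0$.
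\item[(F3)] If $|\sigma_k|\le\eta$, then $-7hR/\tau\le\Delta R\le-hR/\tau$. This follows from \eqref{r3} after a further decrease of $c_*$.
\end{enumerate}
Let $k_2$ be the first index after $k_1$ with $R<\kappa+\tau^{-1/4}$. By (F1)--(F3), up to $k_2$ we have $|\sigma|\le\eta$ and $R$ decreases. By \eqref{time}, sums of $h/\tau$ agree with increments of $\log\tau$ up to $O(h)$. Summing (F3) and using $R_{k_1}\asymp\delta^{-2}$ gives
\begin{equation}\label{k2}
c\delta^{-2/7}\le\tau_{k_2}\le C\delta^{-2},
\end{equation}
with $c,C$ depending only on $\kappa$. Since $\Delta R=O(h)$, we also have $R_{k_2}>\kappa$.

\emph{Step 4: the ratio $R$ stays near $\kappa$.}
We claim that for all $k\ge k_2$ in the range considered,
\begin{equation}\label{lock}
-C_4\tau_k^{-1/4}\le\sigma_k\le\eta,\qquad \kappa-\tau_k^{-1/4}\le R_k\le\kappa+C_5\tau_k^{-1/4}.
\end{equation}
In this step we use \eqref{r2}--\eqref{r4} with $\bar R=\kappa+1$. The constants $c$, $C$ and $C_4,C_5\ge1$ then depend only on $\kappa$. By \eqref{k2}, a small $\delta_0$ makes $\tau_{k_2}$ as large as we need in terms of these constants.

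The claim holds at $k_2$. Suppose that it holds at $k_2,\dots,k-1$. These indices are then regular with $\bar R=\kappa+1$. By \eqref{r4} we can fix $W=\lceil C/h\rceil$ such that $\alpha$ moves by at least $2\pi$ during any $W$ consecutive steps among them. Each such window has two properties:
\begin{enumerate}
\item[(W1)] the sum of $h(\nu-1)$ over the window is at least $c$;
\item[(W2)] for $h^{1/4}\le\epsilon\le1$, it contains at least $c\sqrt\epsilon/h$ consecutive steps with $\nu\le1+\epsilon/(8\kappa)$.
\end{enumerate}
For (W2), consider the passage of $\alpha$ through a multiple of $\pi$. Note also that $\tau$ changes by at most $C$ within a window.

We first bound $\sigma_k$. The upper bound is (F1). Suppose that $\sigma_k<-\eta$, and let $i\ge k_2$ be the last earlier index with $\sigma_i\ge-\eta$. By the choice of $\eta$, we have $\sigma_l<0$ and $\theta_l=1$ for $i\le l<k$. At these indices, \eqref{r2}, \eqref{r5} and the induction hypothesis give
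\[
\Delta|\sigma|\le h\big(C|\sigma|+C\tau_i^{-1/4}-(\nu-1)\big).
\]
The discrete Gronwall inequality yields $|\sigma_l|\le C\tau_i^{-1/4}$ for $i\le l\le\min\{k,i+W\}$. If $k\ge i+W$, summation and (W1) would give $|\sigma_{i+W}|\le C\tau_i^{-1/4}-c<0$, which is impossible. So $k<i+W$, and the lower bound on $\sigma_k$ holds for a suitable $C_4$.

We next bound $R_k$ from above. If $\sigma_{k-1}\ge-\eta$, then $R$ falls by at least $h/\tau_{k-1}$, by (F3). Its bound in \eqref{lock} falls by at most $C_5h\tau_{k-1}^{-5/4}$, which is smaller. If $\sigma_{k-1}<-\eta$, let $i<k-1$ be the last index with $\sigma_i\ge-\eta$. Then $R_i<\kappa+\tau_i^{-1/4}$ by (F2), and $k-i\le W$ by the preceding paragraph. Summing \eqref{r3} gives $R_k\le R_i+CC_4\tau_i^{-1/4}$. The upper bound follows for a suitable $C_5$.

It remains to bound $R_k$ from below. Put $\epsilon=\tau_k^{-1/4}$, and suppose that $R_k<\kappa-\epsilon$. Write $\sigma^-=\max\{-\sigma,0\}$. Since $\sigma\le\eta\le1/\tau$, \eqref{r3} implies
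\begin{equation}\label{Rgain}
\Delta R\ge2h\sigma^--Ch/\tau.
\end{equation}
Thus $R_l\le\kappa-\epsilon+C\epsilon^4$ for $\max\{k_2,k-W\}\le l\le k$. As $R_{k_2}>\kappa$, this forces $k-W>k_2$. The induction hypothesis gives $R_{k-W}\ge\kappa-\epsilon-C\epsilon^4$. Summing \eqref{Rgain} over the last $W$ steps, we find
\[
h\sum_{l=k-W}^{k-1}\sigma_l^-\le C\epsilon^4.
\]
Since $|\Delta\sigma|\le Ch$, the left side is at least $c\max_l(\sigma_l^-)^2$. Hence $|\sigma_l|\le C\epsilon^2$ for $k-W\le l\le k$. On the steps supplied by (W2), however,
\[
\theta R\nu-\kappa/\nu\le R-\kappa+2\kappa(\nu-1)\le-\tfrac34\epsilon+C\epsilon^4,
\]
so $\Delta\sigma\le-h\epsilon/2$ by \eqref{r2}. Over these steps $\sigma$ falls by at least $c\epsilon^{3/2}$. This contradicts $|\sigma_l|\le C\epsilon^2$, because $\epsilon$ is small. The claim \eqref{lock} is proved.

\emph{Step 5: the decay rate.}
Let $k\ge k_2$ and $M=\langle\bs\xi,\bs u\rangle$. By \eqref{r1} and \eqref{lock}, $(1-\theta)|S|\le\eta U$. Therefore \eqref{rec} and \eqref{UKS} give
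\[
\Delta E=-\frac{2(1+2\theta)h}\tau K+O(h\eta E),\qquad \Delta M=h(\theta K-U)+O(hE/\tau).
\]
Put $V=E+4M/\tau=E(1+O(1/\tau))$. The decisions cancel in its increment:
\[
\Delta V=-\frac{2h}\tau(K+2U)+O(hE/\tau^2+h\eta E).
\]
Since $(K+2U)/E=(R+2)/(R+1)$, \eqref{lock} yields
\[
\Delta\log V=-\frac{2(\kappa+2)}{\kappa+1}\,\Delta\log\tau+O(h\tau^{-5/4}+h\eta).
\]
The errors have a bounded sum, because $\tau\eta\le1$. Also $V_{k_2}\asymp1$, by \eqref{landing}, \eqref{k2} and $|\Delta E|\le ChE$. We conclude that $U\asymp V\asymp\tau^{-2-2/(\kappa+1)}$ for $\tau_{k_2}\le\tau\le c_*/h$, which is (b). $\square$

\vspace{6pt}
\noindent\tb{Proof of Lemma~\ref{lem:geom}:}
Since $g$ is a norm, every $\bs\zeta\in\partial g(\bs z)$ satisfies $\langle\bs\zeta,\cdot\rangle\le g$, with equality at $\bs z$. Optimality gives $\hat{\bs\zeta}\in\partial g(\bs D^*\hat{\bs x})$ with $\bs D\hat{\bs\zeta}=-\nabla f(\hat{\bs x})$. Thus $H_1\ge0$ and $H_1(\hat{\bs x})=0$. Expanding $f$ about $\hat{\bs x}$ then gives $H=\hat H+H_1+H_2$.

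It follows that $\mathcal X=\{\bs x:\bs A\bs x=\bs A\hat{\bs x},\ H_1(\bs x)\le0\}$, where $H_1$ is a maximum of finitely many linear functions. Hoffman's theorem \cite{Hoffman} states that the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation. Hence $\mr{dist}(\bs x,\mathcal X)\le C(\sqrt{H_2(\bs x)}+H_1(\bs x))$. On bounded sets $H_1^2\le CH_1$, which gives the growth bound.

As $\bs z$ varies, $\nabla f(\hat{\bs x})+\bs D\,\partial g(\bs z)$ runs through finitely many compact sets. Let $c_0$ be the least positive distance from the origin to one of them, or $1$ if all contain the origin. If $\|\nabla f(\hat{\bs x})+\bs D\bs\zeta\|<c_0$, then some $\bs\zeta'\in\partial g(\bs z)$ satisfies $\bs D\bs\zeta'=-\nabla f(\hat{\bs x})$. In that case
\[
H_1(\bs x)=g(\bs D^*\bs x)-g(\bs z)+\langle\bs\zeta',\bs z-\bs D^*\bs x\rangle\le2L_g\|\bs z-\bs D^*\bs x\|.\qquad\square
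\]

\vspace{6pt}
\noindent\tb{Proof of Lemma~\ref{lem:force}:}
Take $\bs w=\bs T\hat{\bs x}$ in \eqref{lyap}. By \eqref{sandwich}, $\Phi(\bs w_k)-\Phi(\bs w)\ge-C\mu$, so $\|\bs v_k-\bs w\|^2\le C+Ck^2h^4\le C$. Hence $\bs w_k$ and $\bs y_k$ are bounded, and $\|\bs u_k\|=2\|\bs v_k-\bs w_{k-1}\|/\tau_k\le C/\tau_k$. Inequality \eqref{lyap} also gives $\Phi(\bs w_k)-\hat H\le C/\tau_k^2$. Since $\mu\le C/\tau_k^2$ in this range, $E_k\le C/\tau_k^2$.

For smoothing, $\|\nabla g_\mu\|\le L_g$. This gives $\|\bs w_k-\bs y_k\|\le Ch^2$ and $\|\bs z_k-\bs D^*\bs x_k\|\le L_g\mu$.

For decomposition, write $\bs J(\bs x,\bs z)=\bs z-\bs D^*\bs x$. The gradient of $f$ is bounded along the run, and the proximal step moves a point by at most $L_g/L$. Therefore
\begin{equation}\label{Jstep}
\bs w_k=\bs y_k-\frac1{\mu L}\bs J^*\bs J\bs y_k+O(h^2).
\end{equation}
The matrix $\bs J\bs J^*/(\mu L)=(\bs I+\bs D^*\bs D)/(\mu L)$ has its eigenvalues $q$ in $[c,1]$. Apply $\bs J$ to \eqref{Jstep} and pass to an eigenbasis. Each coordinate of $\bs J\bs w_k$ starts at zero and obeys the scalar recursion in the proof of Lemma~\ref{lem:fast}, with every step accepted and an additive error $O(h^2)$. By \eqref{contract} and the triangle inequality,
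\[
\sqrt{I_{k+1}}\le\sqrt{1-q}\,\sqrt{I_k}+Ch^2.
\]
Thus $\bs J\bs w_k=O(h^2)$, and so $\bs J\bs y_k=O(h^2)$. Now \eqref{Jstep} gives $\|\bs w_k-\bs y_k\|\le Ch^2$.

In both formulations,
\[
\Phi(\bs w_k)=f(\bs x_k)+g(\bs z_k)+\frac{\|\bs z_k-\bs D^*\bs x_k\|^2}{2\mu}\le H(\bs x_k)+Ch^2,
\]
which gives the bound on $\Psi_k$. $\square$

\end{document}
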